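# Supervised autoencoders: An exact threshold for when reconstruction never harms

Claude

*Autonomous unpublished manuscript*

## Abstract

A supervised autoencoder (SAE) predicts a target and reconstructs its input from one shared representation. Le, Patterson and White observed in experiments that the reconstruction loss never harms prediction. We determine when this is true for linear SAEs with all weights trained jointly. With $t$ samples, $d<t$ features and $k$ hidden units, the answer in high dimensions is given by the boundary
$$t+\sqrt{kt}=2d .$$
Below it, every reconstruction weight in an explicit interval strictly reduces test error, for every input covariance and every linear target. Above it, there is a problem on which every positive weight increases test error. The guarantee needs no eigengap and no alignment between the target and the leading principal components. For one hidden unit, we also prove a finite-sample improvement below two samples per feature that allows arbitrarily dependent features, including kernel features.

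## 1 Introduction

Auxiliary tasks are a common way to regularize a neural network. A representation that serves several tasks has less freedom to fit the noise in any one of them [1, 2]. It may also be pulled away from the task of interest. The usual advice is therefore to choose related tasks, although relatedness is rarely known before training.

Input reconstruction is an auxiliary task that is always available. Le, Patterson and White [3] studied the resulting model, the supervised autoencoder. Their main empirical conclusion was that an SAE is never worse than the same network trained without reconstruction. They also proved a uniform stability bound for the linear case. That bound holds the output weights fixed, and it controls the gap between training and test loss. It does not compare the test errors of the two networks.

In this work, we make that comparison for globally optimal linear SAEs under the squared loss. We show that improvement on all problems is possible, and we identify the sample sizes and widths at which it occurs. There must be fewer than two samples per feature, and the width must be below $(2d-t)^2/t$. In this region reconstruction helps even if the target lies along the input direction of smallest variance, which an unsupervised autoencoder would discard first. Outside it, such a target can be harmed at every reconstruction weight.

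## 2 Supervised autoencoders and primary-task risk

We observe i.i.d. pairs $(x_1,y_1),\dots,(x_t,y_t)$ with
$$y_i=\beta^\top x_i+n_i,\qquad x_i\in\mathbb R^d,\qquad \Sigma=\mathbb E\,x_ix_i^\top .$$
The noise $n_i\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of $x_i$. We stack the data into $X\in\mathbb R^{t\times d}$ and $y,n\in\mathbb R^t$, and we work in settings where $X$ has rank $d$.

A linear SAE has an encoder $F\in\mathbb R^{k\times d}$, a prediction head $W_p\in\mathbb R^{1\times k}$ and a decoder $W_r\in\mathbb R^{d\times k}$. All three are chosen to minimize
$$\frac1t\sum_{i=1}^t\Big[(W_pFx_i-y_i)^2+\lambda\|W_rFx_i-x_i\|^2\Big].\tag{1}$$
Let $\theta_\lambda=(W_pF)^\top$ be the predictor given by any global minimizer. At $\lambda=0$ we obtain the plain network, whose predictor $\theta_0$ is least squares. The excess test error is
$$R(\theta)=\|\theta-\beta\|_\Sigma^2,\qquad\text{where }\|v\|_\Sigma^2=v^\top\Sigma v .$$

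Objective (1) is known in chemometrics as principal covariates regression [4]. It is a reduced-rank regression [5], and its solution is standard; see also [6]. Define
$$w=X\theta_0,\qquad J=[\,w,\ \sqrt\lambda X\,],\qquad M=J^\top J/t,\qquad A=(X^{+})^\top\Sigma X^{+}.$$
Let $e_0$ be the first coordinate vector of $\mathbb R^{d+1}$.

**Lemma 1.** *For every minimizer of (1) with $\lambda>0$, there is an orthonormal eigenbasis $u_1,\dots,u_{d+1}$ of $M$, with eigenvalues $s_1\ge s_2\ge\cdots$, such that*
$$R(\theta_\lambda)-R(\theta_0)=-2\,n^\top Ae+e^\top Ae,\qquad e=JQe_0,\quad Q=\sum_{i>k}u_iu_i^\top .\tag{2}$$

**Proof.** Up to an additive constant, (1) equals $\|J-X\Theta\|_F^2/t$, where $\Theta=F^\top[W_p^\top,\sqrt\lambda W_r^\top]$ ranges over all matrices of rank at most $k$. By the Eckart–Young theorem, $X\Theta=J(I-Q)$ at a minimizer. The first column gives $\theta_0-\theta_\lambda=X^+e$. Since $\theta_0-\beta=X^+n$, expanding the square gives (2). ∎

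If $k\ge d$, then $e=0$ and reconstruction has no effect, as noted for multi-task networks in [7]. We therefore consider $1\le k<d$.

## 3 A sharp threshold for SAE

In this section, we determine when (2) is negative on every problem. We first explain why three existing approaches leave this question open.

The first is to bound the generalization gap, using stability [3, 8, 9] or multi-task complexity [2]. Such bounds do not determine the sign of (2), because reconstruction also increases the training error of the primary task.

The second is to analyze transfer in linear networks directly. The closest result is by Liu et al. [10], who give a sufficient condition for auxiliary tasks to help through a shared bottleneck. They consider far fewer tasks than features, and they require a singular-value gap at the bottleneck that exceeds the noise. Reconstruction supplies $d$ tasks and usually has no such gap. Yang et al. [11] give precise asymptotics for transfer between regression tasks, and Milanesio et al. [12] study online SGD with fixed heads. In these works the benefit depends on how the tasks are related.

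The third is to study principal component regression, which is the limit $\lambda\to\infty$. Its asymptotic risk is known [13], as are comparisons with other spectral methods up to constant factors [14]. In that limit, however, the encoder ignores the labels, so it can discard the signal entirely.

We instead seek a dominance result, of the kind known for James–Stein shrinkage under random design [15]. This requires controlling a label-dependent spectral truncation uniformly over input spectra.

**Primary Result**

We use the standard proportional model.

**Assumption 1.** *As $t\to\infty$, $d/t\to\gamma\in(0,1)$ and $k/t\to\kappa\in[0,\gamma)$, with $k\ge1$. The noise level $\sigma$ is fixed.*

The case $\kappa=0$ includes every fixed width.

**Assumption 2.** *$X=\Xi\Sigma^{1/2}$, where the entries of $\Xi$ are i.i.d. from a fixed law with mean zero, variance one and finite moments of all orders. For some constant $L$, the eigenvalues of $\Sigma$ lie in $[1/L,L]$ and $\|\beta\|\le L$.*

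The constant $L$ is arbitrary, and nothing ties $\beta$ to $\Sigma$. Define
$$\vartheta=\frac1{1-\gamma}-\frac2{1-\sqrt\kappa}.$$
Then $\vartheta>0$ exactly when $1+\sqrt\kappa<2\gamma$, which is the limiting form of $t+\sqrt{kt}<2d$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) Let $\vartheta>0$, and fix any weight*
$$0<\lambda\le\frac{\sigma^2\vartheta}{L}\left(\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\right)^2 .$$
*For every sequence of problems satisfying Assumption 2,*
$$R(\theta_\lambda)\le R(\theta_0)-\sigma^2\vartheta\,\frac{\lambda}{\lambda+\|\theta_0\|^2}+o_P(1).\tag{3}$$

*(b) Let $\vartheta<0$. There is a sequence of problems satisfying Assumption 2, for some $L$, with the following property. For every fixed $\lambda>0$, there is $\delta_\lambda>0$ such that $R(\theta_\lambda)\ge R(\theta_0)+\delta_\lambda$ with probability tending to one.*

The proof is in Appendix A. Its main step is an inequality for the Ledoit–Péché measure [16], which records the out-of-sample variance of the sample principal components. The inequality holds for every population spectrum, including when the bottleneck cuts through a continuum of eigenvalues.

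**Remark:** Since $\|\theta_0\|$ stays bounded, the gain in (3) is of constant order. The plain network has limiting test error $\sigma^2/(1-\gamma)$, including the noise. Thus reconstruction helps on every problem once this test error exceeds the noise floor by a factor of more than $2/(1-\sqrt\kappa)$.

Solving for the width gives the following form.

**Corollary 1.** *Let $t/d\to\tau>1$. If $\tau<2$, conclusion (a) holds when $\lim k/d<(2-\tau)^2/\tau$, and conclusion (b) holds when $(2-\tau)^2/\tau<\lim k/d<1$. If $\tau>2$, conclusion (b) holds whenever $\lim k/d<1$.*

For example, the critical width is $d/6$ at $t=1.5d$, and about $0.74d$ at $t=1.1d$.

## 4 SAE with dependent features: A finite-sample guarantee

Several experiments in [3] apply a linear SAE after a kernel expansion. Such features need not satisfy Assumption 2. For one hidden unit, we can remove that assumption and still reach the ratio $t/d=2$.

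**Assumption 3.** *The features satisfy $\|x\|=1$ and $X$ has rank $d$, almost surely, and $\mathbb E R(\theta_0)<\infty$. Either $\beta=0$, or $\mathbb P(|\beta^\top x|\le u\|\beta\|_\Sigma)\le Lu$ for all $u>0$.*

There is no restriction on the dependence between coordinates, the condition number of $\Sigma$, or the size of $\beta$.

**Theorem 2.** *For every $\eta\in(0,1)$ and $L\ge1$, there are $c_0>0$ and $d_0$ such that the following holds. If $k=1$, $d\ge d_0$, $d\le t\le(2-\eta)d$ and $0<\lambda\le c_0\sigma^2$, then under Assumption 3,*
$$\mathbb E R(\theta_\lambda)\le\mathbb E R(\theta_0)-\frac{\eta\,\lambda\,\sigma^2}{8t\,(\|\beta\|_\Sigma^2+\sigma^2)} .$$

The proof is in Appendix B. The guaranteed gain is smaller than in (3). Here the inputs have total variance one, whereas in Theorem 1 their total variance is of order $d$.

This case also gives some intuition for the number two. To first order in $\lambda$,
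$$\theta_\lambda\approx(1-\alpha)\theta_0+\lambda\frac{X^\top y}{\|w\|^2},\qquad \alpha=\lambda\frac{\|X^\top y\|^2}{\|w\|^4}.$$
Shrinking $\theta_0$ gains about $2\alpha R(\theta_0)$. The added vector contains label noise, which costs about $2\alpha\sigma^2$ for the least favorable target. The gain is larger when $R(\theta_0)>\sigma^2$. Mourtada's bound $\mathbb E R(\theta_0)\ge\sigma^2d/(t-d+1)$ [17] shows that this happens below two samples per feature, whatever the input distribution.

## 5 Conclusion

We showed that jointly trained linear SAEs improve on the plain network for every covariance and target when $t+\sqrt{kt}<2d$, and that this boundary is asymptotically exact. The negative result is a worst-case statement, and reconstruction can still help on favorable problems above the boundary. The analysis covers scalar, well-specified regression at global minimizers. It leaves open the boundary itself, trained nonlinear encoders, and the case $t<d$, where the objective does not determine the predictor.

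# A Proof of Main Theorem

Part 1 expresses the first term of (2) through limiting spectral measures. Parts 2 and 3 prove a deterministic inequality for these measures. Parts 4 and 5 prove (a) and (b).

**Normalization.** Dividing (1) by $\lambda$ replaces $(\lambda,\beta,\sigma)$ by $(1,\beta/\sqrt\lambda,\sigma/\sqrt\lambda)$ and divides all risks by $\lambda$. We take $\lambda=1$ in Parts 1–4.

The claims concern convergence in probability, so we may pass to subsequences. With $(g_i,p_i)$ the eigenpairs of $\Sigma$, assume that
$$\frac1t\sum_i\delta_{g_i}\to\rho,\qquad \sum_i g_i(p_i^\top\beta)^2\delta_{g_i}\to\varpi$$
weakly. The measure $\rho$ has mass $\gamma$. Write
$$W=X^\top X/t,\qquad K=XX^\top/t,\qquad h(\omega)=\int\frac{g}{g-\omega}\,\rho(dg).$$
The *transform* of a measure $\mu$ means $\int(x-z)^{-1}\mu(dx)$.

**Known results.** We use four facts about sample covariance matrices.

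**(F1)** For $z\in\mathbb C^+$, the equation $z=\omega(1-h(\omega))$ has a unique solution $\omega(z)\in\mathbb C^+$. It is analytic and extends continuously to $\mathbb R\setminus\{0\}$ [18]. We set $q=\omega/z=1/(1-h)$.

**(F2)** For deterministic $\Theta$ of bounded trace norm and $z\in\mathbb C^+$, almost surely $\operatorname{tr}\Theta[(W-z)^{-1}-q(\Sigma-\omega)^{-1}]\to0$ [19].

**(F3)** The extreme eigenvalues of $\Xi^\top\Xi/t$ tend almost surely to $(1\pm\sqrt\gamma)^2$ [20]. Since $A=(\Xi\Xi^\top)^+$, this and the Marčenko–Pastur law give $\operatorname{tr}A\to q_0-1$, where $q_0=1/(1-\gamma)$.

**(F4)** Suppose $\omega_0>0$ stays a positive distance from the spectrum of $\Sigma$, and $\int g^2(g-\omega_0)^{-2}d\rho<1$. Put $x_0=\omega_0(1-h(\omega_0))$. Almost surely, for large $t$, $W$ has no eigenvalue in a fixed neighborhood of $x_0$. It has as many eigenvalues above $x_0$ as $\Sigma$ has above $\omega_0$ [18, 21].

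Let $(\xi_i,v_i)$ be the eigenpairs of $W$. By (F2) and (F3), the limits
$$\mu=\lim\frac1t\sum_i\delta_{\xi_i},\qquad \nu=\lim\frac1t\sum_i(v_i^\top\Sigma v_i)\,\delta_{\xi_i}$$
exist and have compact support in $(0,\infty)$. The transform of $\nu$ is $q-1$, as in [16]. The transform of $m(dx)=x\,\mu(dx)$ is $h(\omega(z))$. In particular, $q$ is analytic at $0$ and $q(0)=q_0$.

Taking imaginary parts in (F1) gives
$$\operatorname{Im}z=\operatorname{Im}\omega\,\Big(1-\int\frac{g^2}{|g-\omega|^2}\,d\rho\Big).\tag{4}$$
The integral is therefore below one, and Cauchy–Schwarz gives $|h|\le\sqrt\gamma$. Hence $q$ is bounded, and $\nu$ and $m$ have bounded continuous densities, which we denote by the same letters.

By (4), $dz/d\omega=1-\int g^2(g-\omega)^{-2}d\rho$ lies within distance one of $1$. Thus $\operatorname{Re}\omega'(z)\ge1/2$. Letting $\operatorname{Im}z\downarrow0$, we find that
$$\operatorname{Re}\omega(x)\quad\text{and}\quad \ell(x)=x\big(\operatorname{Re}q(x)-\tfrac12\big)\quad\text{are nondecreasing on }(0,\infty).\tag{5}$$
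An additive analogue of this monotonicity appears in [22].

**Part 1: The risk in terms of spectral measures**

Put $a_i=u_i^\top e_0$, and define
$$\alpha_t=\sum_ia_i^2\,\delta_{s_i},\qquad \zeta_t=\sum_ia_i\,(n^\top AJu_i)\,\delta_{s_i}.$$
The masses carried by the indices $i>k$ are $\alpha_t^-=e_0^\top Qe_0$ and $\zeta_t^-=n^\top Ae$.

Let $r_t$ be the transform of $\alpha_t$. Block inversion of $M-z$ gives
$$\frac1{r_t}=-z-\frac zt\,w^\top(K-z)^{-1}w,\qquad J(M-z)^{-1}e_0=-z\,r_t\,(K-z)^{-1}w .$$
Here $w=X\beta+XX^+n$. Conditionally on $X$, Gaussian concentration replaces the quadratic forms in $n$ by their means and removes the terms linear in $n$. Applying (F2), we obtain $r_t\to r$ almost surely, where
$$\frac1r=-z+\sigma^2(\gamma-h)+\int\frac{z}{\omega-g}\,\varpi(dg).\tag{6}$$
Since $X^\top AX=\Sigma$, we also have
$$-z\operatorname{tr}A(K-z)^{-1}=\operatorname{tr}A-\frac1t\operatorname{tr}\Sigma(W-z)^{-1}\to q_0-q .$$
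So the transform of $\zeta_t$ tends to $\sigma^2r(q_0-q)$.

The supports stay bounded. Also $\|J^\top An\|=O(1)$, so Cauchy–Schwarz gives
$$|\zeta_t|(I)\le C\,\alpha_t(I)^{1/2}\tag{7}$$
for every set $I$. Hence $\alpha_t$ and $\zeta_t$ converge weakly to measures $\alpha$ and $\zeta$, with transforms $r$ and $\sigma^2r(q_0-q)$.

Let $N(T)=\mu(T,\infty)$, which is continuous. The next two parts prove that
$$\zeta[0,T]\ \ge\ \sigma^2\Big(q_0-\frac{2}{1-\sqrt{N(T)}}\Big)\,\alpha[0,T]\qquad\text{for all }T>0.\tag{8}$$

**Part 2: An inequality that holds for every spectrum**

Write $H\nu(x)=\mathrm{p.v.}\int(x'-x)^{-1}\nu(dx')$, so that $H\nu=\operatorname{Re}q-1$ almost everywhere. The densities in this part are bounded and compactly supported. The symmetrizations below are therefore justified by the skew-adjointness of $H$ on $L^2$.

Define
$$\phi(T)=\int_{x>T}\frac{\nu(dx)}x,\qquad c(T)=1+\phi+\sqrt{\phi(1+\phi)}=\frac1{1-\sqrt{\phi/(1+\phi)}} .$$
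Let $\dot c=dc/d\phi$. The function $c$ is concave in $\phi$ and equals $1$ at $\phi=0$. This and a direct calculation give, for $\phi>0$,
$$\dot c\le\frac{c-1}{\phi},\qquad c(c-1)=(2c-1)(c-1-\phi).\tag{9}$$

**Lemma 2.** *$c(T)\le1/(1-\sqrt{N(T)})$.*

**Proof.** The identity $q(1-h)=1$ reads $(q-1)-h=(q-1)h$. Its imaginary part on the real line is $\nu-m=m\,H\nu+\nu\,Hm$. At $x>T$, deleting the mass in $[0,T]$ increases both $H\nu(x)$ and $Hm(x)$. Dividing by $x$ and integrating over $x>T$ gives
$$\phi-N\le\iint_{x,x'>T}\frac{1/x-1/x'}{x'-x}\,m(dx)\,\nu(dx')=N\phi .$$
Thus $\phi/(1+\phi)\le N$. ∎

**Lemma 3.** *For all $0\le S\le T$,*
$$\int_S^T\big(c(T)-\operatorname{Re}q(s)\big)\,\nu(ds)\ge0 .\tag{10}$$
*Moreover, $\operatorname{Re}q(T)\le c(T)$ for every $T>0$.*

**Proof.** Fix $S$ and call the integral $D(T)$. It is continuous, with $D(S)=0$. It suffices to show that $D'(T)\ge0$ whenever $D(T)<0$.

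Fix such a $T$, and abbreviate $c=c(T)$ and $\phi=\phi(T)$. For $s<T<x$, put
$$U(s)=\int_{x'>T}\frac{\nu(dx')}{x'-s},\qquad P(x)=\int_{s'\le T}\frac{\nu(ds')}{x-s'} .$$
Consider $\int_S^TH\nu\,d\nu$. The mass of $\nu$ in $[S,T]$ contributes zero by antisymmetry, and the mass below $S$ contributes a nonpositive amount. So $D(T)<0$ implies
$$\int_S^TU\,d\nu>(c-1)\,\nu[S,T].\tag{11}$$
In particular, $\phi>0$ and $U$ exceeds $c-1$ somewhere below $T$. Since $U(0)=\phi<c-1$, there is $s\in(0,T)$ with $U(s)=c-1$.

Symmetrizing the double integral for $U(s)^2$ gives the classical quadratic identity
$$U(s)^2=2\int_{x>T}\frac{\operatorname{Re}q(x)-1+P(x)}{x-s}\,\nu(dx).$$
Adding $U(s)$ and multiplying by $s$, we obtain
$$s\,U(s)\big(1+U(s)\big)=2\int_{x>T}\big(\ell(x)+xP(x)\big)\,\frac{s}{x-s}\,\frac{\nu(dx)}x .\tag{12}$$

On $(T,\infty)$, the measure $\nu(dx)/x$ has mass $\phi$, and it integrates $s/(x-s)$ to $U(s)-\phi$. By (5), $\ell(x)\ge\ell(T)$. The functions $xP(x)$ and $s/(x-s)$ are both nonincreasing in $x$, so Chebyshev's integral inequality applies to their product. Hence (12) gives
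$$s\,c(c-1)\ge2\big(\ell(T)+Y\big)(c-1-\phi),\qquad Y=\frac1\phi\int_{x>T}P\,d\nu=\frac1\phi\int_0^TU\,d\nu .$$
By (9) and $s<T$, it follows that $2(\ell(T)+Y)\le T(2c-1)$. Equivalently,
$$Y\le T\big(c-\operatorname{Re}q(T)\big).$$
On the other hand, (11) and (9) give $Y>\dot c\,\nu[S,T]$. Since $\phi'(T)=-\nu(T)/T$,
$$D'(T)=\frac{\nu(T)}T\Big[T\big(c-\operatorname{Re}q(T)\big)-\dot c\,\nu[S,T]\Big]\ge0 .$$
This proves (10).

Letting $S\uparrow T$ proves the last claim wherever $\nu(T)>0$. By continuity, it holds on the support of $\nu$. On each interval outside the support, $c$ is constant and $q$ is real and increasing. There $q$ is bounded by its value at the next support point, or by $q(\infty)=1$. ∎

**Part 3: Passing to an arbitrary target**

We first decompose $r$ into elementary pieces. By (6),
$$\frac qr=-\omega+\sigma^2\Big(1-\frac{1-\gamma}{1-h(\omega)}\Big)+\int\frac{\omega}{\omega-g}\,\varpi(dg).$$
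View the right side as a function of $\omega$. It has negative imaginary part on $\mathbb C^+$, and it is analytic and positive on $(-\infty,0)$. Near infinity it is analytic and equals $-\omega+O(1)$. Its reciprocal is therefore the transform of a compactly supported probability measure $\Pi$ on $[0,\infty)$. Thus
$$r=\int r_g\,\Pi(dg),\qquad r_g=\frac{q}{g-\omega}=\frac1{g(1-h)-z}.$$
By the same criterion in the variable $z$, $r_g$ is the transform of a probability measure $\alpha_g$ on $[0,\infty)$. Its expansion at infinity shows that $\alpha_g$ has mean $g$.

Next, $qr_g=(gr_g-q)/z$. For $g>0$, the function $r_g$ is analytic at $0$ and $gr_g(0)=q(0)$. So $qr_g$ is the transform of the signed measure
$$\psi_g(dx)=\frac{g\,\alpha_g(dx)-\nu(dx)}x .$$
For $g=0$, we have $\alpha_0=\delta_0$ and $\psi_0=q_0\delta_0-\nu(dx)/x$. In both cases $\psi_g$ has total mass one, because $qr_g\sim-1/z$ at infinity. Consequently
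$$\alpha=\int\alpha_g\,\Pi(dg),\qquad \zeta=\sigma^2\int(q_0\alpha_g-\psi_g)\,\Pi(dg).$$
Inequality (8) now follows from Lemma 2 and the next lemma.

**Lemma 4.** *For all $g\ge0$ and $T>0$,*
$$D_g(T):=2c(T)\,\alpha_g[0,T]-\psi_g[0,T]\ge0 .$$

**Proof.** For $g=0$, $D_0=2c-1-\phi\ge0$. Let $g>0$.

*The case $g\ge2c(T)T$.* Put $c=c(T)$ and $u(s)=\operatorname{Re}\omega(s)=s\operatorname{Re}q(s)$. By (5) and Lemma 3, $u(s)\le cT\le g/2$ for $s\le T$. So on $[0,T]$ the measure $\alpha_g$ has density $g\,\nu(s)/|g-\omega(s)|^2$. Since $g-2cs\ge0$ and $|g-\omega|\ge g-u$,
$$\begin{aligned}
D_g(T)&=\int_0^T\Big[1-\frac{g(g-2cs)}{|g-\omega|^2}\Big]\frac{\nu(ds)}s\\
&\ge\int_0^T\frac{2g(cs-u)+u^2}{(g-u)^2}\,\frac{\nu(ds)}s\\
&\ge2g\int_0^T\frac{c-\operatorname{Re}q(s)}{(g-u(s))^2}\,\nu(ds).
\end{aligned}$$
The weight $(g-u)^{-2}$ is positive and nondecreasing. It is therefore a positive mixture of indicators of intervals $[S,T]$, and (10) gives $D_g(T)\ge0$.

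*The remaining case.* Since $g/x\ge2-x/g$ and $\alpha_g$ has mean $g$,
$$\psi_g[0,T]=1+\phi-\int_{x>T}\frac gx\,\alpha_g(dx)\le\phi+2\alpha_g[0,T].$$
Thus $D_g(T)<0$ implies $2(c-1)\alpha_g[0,T]<\phi$. Together with (9) and the first case, this shows that every point with $D_g(T)<0$ satisfies
$$\phi(T)>0,\qquad 2\dot c\,\alpha_g[0,T]<1,\qquad g<2c(T)T .$$
Where $\phi>0$, we have the identity of measures
$$dD_g(T)=\Big(2c(T)-\frac gT\Big)\alpha_g(dT)+\big(1-2\dot c\,\alpha_g[0,T]\big)\frac{\nu(dT)}T .$$
Both terms are nonnegative on $\{D_g<0\}$. So $D_g$ cannot decrease on an interval where it is negative, and it cannot jump down to a negative value. It is right-continuous and vanishes near $0$. Hence it is never negative. ∎

**Part 4: Proof of (a)**

Fix a realization on which the almost sure limits hold, and pass to a subsequence with $s_{k+1}\to T$. The eigenvalues of $M$ and $W$ interlace, so $N(T)=\kappa$ and $T>0$. By (8) and its left limit,
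$$\zeta(I)\ge\sigma^2\vartheta\,\alpha(I)\qquad\text{for }I=[0,T]\text{ and }I=[0,T).$$
We claim that
$$\zeta_t^-\ge\sigma^2\vartheta\,\alpha_t^--o(1).\tag{13}$$
If $\alpha(\{T\})=0$, this follows from weak convergence and (7). Otherwise the bottleneck may split an atom, and we must show that it splits $\alpha$ and $\zeta$ in the same proportion.

Let $P_2$ project onto the $u_i$ with $|s_i-T|\le\eta$, and let $P_1=QP_2$. Define
$$\alpha^{(j)}=e_0^\top P_je_0,\qquad \zeta^{(j)}=n^\top AJP_je_0,\qquad v=(\alpha^{(2)}P_1-\alpha^{(1)}P_2)e_0 .$$
Then $v\perp e_0$, $\|v\|\le2$ and $\|(M-T)v\|\le2\eta$. From $KJ=JM-we_0^\top M$, we get $\|(K-T)Jv\|\le C\eta\sqrt t$. So the component of $Jv/\sqrt t$ on eigenvalues of $K$ outside $[T-\sqrt\eta,T+\sqrt\eta]$ has norm $O(\sqrt\eta)$.

Also $\|A\|=O(1/t)$, and $n$ is independent of $X$. Gaussian concentration gives, almost surely for all rational intervals $I$,
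$$\limsup_t\ t\,\|\mathbf 1_I(K)An\|^2\le C\mu(I).$$
Since $\mu$ has no atoms, the two estimates imply
$$\alpha^{(2)}\zeta^{(1)}-\alpha^{(1)}\zeta^{(2)}=n^\top AJv\to0$$
as $t\to\infty$ and then $\eta\to0$. Every limit point of $(\alpha_t^-,\zeta_t^-)$ is therefore a convex combination of $(\alpha[0,T),\zeta[0,T))$ and $(\alpha[0,T],\zeta[0,T])$. This proves (13).

For the second term of (2), interlacing gives $s_{k+1}\le\|W\|$. By (F3),
$$e^\top Ae\le t\|A\|\,s_{k+1}\,\alpha_t^-\le L\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^2\alpha_t^-+o(1)\le\sigma^2\vartheta\,\alpha_t^-+o(1).$$
The last inequality is the assumed bound on the weight, after normalization. Hence (2) is at most $-\sigma^2\vartheta\,\alpha_t^-+o(1)$.

Finally, $(1,-\theta_0)$ spans the kernel of $M$, so it lies in the range of $Q$. This gives $\alpha_t^-\ge1/(1+\|\theta_0\|^2)$. Undoing the normalization yields (3). ∎

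**Part 5: Proof of (b)**

By scaling, take $\sigma=1$. Since $q_0<2/(1-\sqrt\kappa)$, we can choose $0<g_0<\omega_0<1-\sqrt\kappa$ such that
$$q_*:=\Big(1-\frac\kappa{1-g_0}\Big)^{-1}>\frac{q_0}2 .$$
Let $\Sigma$ be diagonal, with $k-1$ entries equal to $1$, then $\lfloor\epsilon t\rfloor$ entries equal to $g_0$, and the rest equal to $\iota$. Put $\beta$ on the last coordinate, with $\|\beta\|_\Sigma^2=B\ge1$. We will choose $\epsilon$ small, then $\iota$ and a constant $\epsilon_1$ small, and finally $B$ large. None of these choices depends on $\lambda$.

After normalization, the noise variance is $1/\lambda$ and $\varpi=(B/\lambda)\delta_\iota$.

For small $\epsilon$ and $\iota$, we have $\int g^2|g-\omega|^{-2}d\rho<1$ on the circle $|\omega|=\omega_0$. By (4), the map $z=\omega(1-h)$ sends its upper half into $\mathbb C^+$, and by (F1) it is inverted there by $\omega(z)$. The image of the circle is a contour that meets the real line only at a negative point and at $x_0=z(\omega_0)>0$.

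*A contour integral.* First set $\iota=0$, so that $h=\kappa/(1-\omega)+\epsilon g_0/(g_0-\omega)$. Using $z=\omega/q$ and integrating by parts,
$$\mathcal I(\epsilon):=-\frac1{2\pi i}\oint(q_0-q)\,q\,dz=-\frac1{2\pi i}\oint_{|\omega|=\omega_0}(q_0-2q+q_0\log q)\,d\omega .$$
At $\epsilon=0$ the last integrand is analytic in the disc, so $\mathcal I(0)=0$. Since $\partial_\epsilon q=q^2g_0/(g_0-\omega)$, the residue at $g_0$ gives
$$\mathcal I'(0)=g_0\,q_*(q_0-2q_*)<0 .$$
Fix a small $\epsilon\in(0,\gamma-\kappa)$ with $\mathcal I(\epsilon)<0$.

*Weights $\lambda\le\epsilon_1B$.* By (6), uniformly on the contour,
$$\frac B\lambda\,r=q\,\big(1+O(\iota+\epsilon_1+1/B)\big).$$
In particular $r(x_0)>0$. By (F4), $W-x_0$ has exactly $k-1$ positive eigenvalues for large $t$. Its Schur complement in $M-x_0$ is $1/r_t(x_0)$, which tends to $1/r(x_0)>0$ by Vitali's theorem. Thus $M$ has exactly $k$ eigenvalues above $x_0$, and
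$$B\,\zeta_t^-\to-\frac1{2\pi i}\oint\frac B\lambda\,r\,(q_0-q)\,dz=\mathcal I(\epsilon)+O(\iota+\epsilon_1+1/B).$$
Fix $\iota$ and $\epsilon_1$ so that this limit is negative for all large $B$. By (2), the risk difference is at least $-2\zeta_t^-$, which has a positive limit.

*Weights $\lambda>\epsilon_1B$.* Put $b=B/\lambda<1/\epsilon_1$. Since $\mu(0,x_0)=\gamma-\kappa>0$, there is a compact interval $I\subset(0,x_0)$ of positive length on which $\operatorname{Im}\omega>0$. On $I$ we have $N>\kappa$, so the eigenvalues of $M$ in $I$ have index above $k$ for large $t$.

For $x\in I$, equation (6) reads
$$-\frac1r=x-\frac bB(\gamma-h)-\frac{b\,x}{\omega-\iota}.$$
This has modulus at most $C_1$ and imaginary part at least $c_1b$, with positive constants independent of $B$ and $\lambda$. So $\alpha$ has density at least $c_2b$ on $I$. By (F3),
$$e^\top Ae\ge\frac{t}{\|\Xi\|^2}\sum_{i>k}a_i^2s_i\ge c_3b-o(1),\qquad R(\theta_0)\to\frac{b\,(q_0-1)}B .$$
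Choose $B>9(q_0-1)/c_3$. For large $t$, the triangle inequality gives
$$\sqrt{R(\theta_\lambda)}\ge\sqrt{e^\top Ae}-\sqrt{R(\theta_0)}\ge2\sqrt{R(\theta_0)} .$$
The two ranges cover every $\lambda>0$. ∎

# B Proof of the finite-sample guarantee

Rescale so that $\sigma=1$. Let $\epsilon$ be small in terms of $\eta$ and $L$. Take $\lambda\le\epsilon$, and take $d$ large in terms of $\epsilon$, $\eta$ and $L$. Below, $C$ and $c$ are absolute constants unless subscripts indicate otherwise. Define
$$p=\operatorname{tr}A,\qquad V=\|X\beta\|^2+d,\qquad D=\frac{\|X^\top X\beta\|^2+t}{V^2}.$$
We have $\operatorname{tr}\Sigma=1$ and $\|X\|^2\le\|X\|_F^2=t\le2d$. In particular, $t/V^2\le D\le t/V$.

**Part 1: Averaging over the noise**

We show that, for every $X$ of rank $d$,
$$\frac{\mathbb E[R(\theta_\lambda)-R(\theta_0)\mid X]}{2\lambda}\le-(1-C\epsilon)pD+\frac{1+C\epsilon}V+C\epsilon D\Big(1+\frac{t\|\beta\|_\Sigma^2}V\Big).\tag{14}$$

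Given $X$, the vector $w$ is Gaussian on the column space of $X$, with mean $X\beta$ and identity covariance. Let $\chi(w)\in[0,1]$ be a smooth cutoff with $\|\nabla\chi\|\le C/(\epsilon\sqrt V)$. It equals one when $|\|w\|^2/V-1|\le\epsilon$, and zero when this quantity exceeds $2\epsilon$. Then $\mathbb P(\chi\ne1\mid X)\le2e^{-c\epsilon^2V}$.

By (2) and Stein's identity [23], the conditional risk difference equals
$$\mathbb E\,\chi\Big[-2\operatorname{tr}\Big(A\frac{\partial e}{\partial w}\Big)+e^\top Ae\Big]+\mathbb E\big[(1-\chi)(-2n^\top Ae+e^\top Ae)-2e^\top A\nabla\chi\big].\tag{15}$$

*The second expectation.* We have $e=w-(l^\top w)l$, where $l$ is a top unit eigenvector of $ww^\top+\lambda XX^\top$. Its eigenvalue lies between $\|w\|^2$ and $(l^\top w)^2+\lambda t$, so $\|e\|^2\le\lambda t$. Projecting the eigenvalue equation onto $l^\perp$ gives $|l^\top w|\,\|e\|\le\lambda t$. Together these give $\|e\|\,\|w\|\le2\lambda t$.

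Now use $\|A\|\le p$, $\mathbb E\|w\|^{-4}\le C/d^2$ and Cauchy–Schwarz. The second expectation in (15) is at most $Cp\lambda t\,\epsilon^{-1}e^{-c\epsilon^2V}$. For large $d$, this is at most $\epsilon\lambda pD$.

*The first expectation.* In this appendix, let $s_i$ denote the eigenvalues of $J^\top J$. Put $a_i=u_i^\top e_0$ and $\alpha=1-a_1^2$. On the support of $\chi$, we have $s_1=(1+O(\epsilon))V$ and $s_2\le\lambda t\le2\epsilon V$. The eigenvalue equation for $u_1$ gives
$$\alpha=(1-\alpha)\lambda\big\|(s_1-\lambda X^\top X)^{-1}X^\top w\big\|^2=(1+O(\epsilon))\frac{\lambda\|X^\top w\|^2}{V^2}\le\frac{C\lambda t}V .\tag{16}$$
First-order perturbation of $u_1$, as in degrees-of-freedom calculations for reduced-rank regression [24], gives
$$\frac{\partial e}{\partial w}=\alpha I-\sum_{i\ge2}\frac{Jv_iv_i^\top J^\top}{s_1-s_i},\qquad v_i=a_1u_i+a_iu_1 .$$

Write $J^\top AJ=G^\top G$ with $G=\Sigma^{1/2}[\theta_0,\sqrt\lambda I]$. Then
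$$\Big(\sum_{i\ge2}\|Gv_i\|^2\Big)^{1/2}\le\|GQ\|_F+\sqrt\alpha\,\|Gu_1\|\le\sqrt\lambda(1+\alpha)+2\sqrt\alpha\,\|\theta_0\|_\Sigma ,$$
$$e^\top Ae=\|GQe_0\|^2\le2\alpha^2\|\theta_0\|_\Sigma^2+2\lambda\alpha .$$
For $t\ge\epsilon^{-2}$, the first bracket in (15) is therefore at most
$$-2\alpha p+2(1+C\epsilon)\frac\lambda V+C\epsilon\,\alpha\Big(1+\frac{t\|\theta_0\|_\Sigma^2}V\Big).$$

Conditionally on $X$, we have $\mathbb E\|X^\top w\|^2=DV^2$ and $\mathbb E\|\theta_0\|_\Sigma^2=\|\beta\|_\Sigma^2+p$. Every Gaussian vector $Z$ satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. Cauchy–Schwarz thus gives
$$\mathbb E\,\chi\|X^\top w\|^2\ge(1-\epsilon)DV^2,\qquad \mathbb E\,\|X^\top w\|^2\|\theta_0\|_\Sigma^2\le3DV^2(\|\beta\|_\Sigma^2+p).$$
Combining these with (16) and $t/V\le2$ proves (14).

**Part 2: Three facts about the inputs**

*First, $\mathbb ED\ge\mathbb E[1/V]$.* Put $f_i=\beta^\top x_i$. Since $\|x_i\|=1$ and $t\ge d$,
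$$DV^2\ge V+\sum_{i\ne j}f_if_j\,x_i^\top x_j .$$
Each cross term has a nonnegative contribution, because
$$\mathbb E\,\frac{f_1f_2\,x_1^\top x_2}{V^2}=\int_0^\infty ue^{-ud}\big(\mathbb Ee^{-uf_1^2}\big)^{t-2}\,\big\|\mathbb E\,f_1x_1e^{-uf_1^2}\big\|^2\,du\ge0 .$$

*Second, $p\ge1+\eta/4$ except with probability $e^{-c_\eta t}$.* We use the leverage argument of [17] with a ridge term. Let $u=\eta/40$, and set
$$p_u=\operatorname{tr}\Sigma(X^\top X+ut\Sigma)^{-1}\le p,\qquad \bar p=\mathbb Ep_u .$$
The ridge leverage scores of $t+1$ samples have expected sum at least $d-ut\bar p$. By the Sherman–Morrison formula and Jensen's inequality, each has mean at most $\bar p/(1+\bar p)$. Hence
$$d\le ut\bar p+(t+1)\frac{\bar p}{1+\bar p}.$$
If $\bar p\le1+\eta/2$, the right side is at most $(1-\eta/10)d+1$, which is impossible for $d>10/\eta$. Replacing one sample changes $p_u$ by at most $1/(ut)$. McDiarmid's inequality now gives the claim.

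*Third, $\|X\beta\|$ is rarely small.* For $\beta\ne0$, Assumption 3 gives $\mathbb E\exp(-f_1^2/(u^2\|\beta\|_\Sigma^2))\le Lu$ for all $u>0$. By Markov's inequality,
$$\mathbb P\big(\|X\beta\|^2\le u^2t\|\beta\|_\Sigma^2\big)\le(eLu)^t .$$
Let $v=t(\|\beta\|_\Sigma^2+1)$, so that $v\ge\mathbb EV$. It follows that $\mathbb E(v/V)^4\le C_L$, and that $v/V\le C_L$ except with probability $2^{-t}$. Both statements also hold when $\beta=0$.

**Part 3: Combining the bounds**

Consider the event that $p\ge1+\eta/4$ and $v/V\le C_L$. For small enough $\epsilon$, the right side of (14) on this event is at most
$$-(1+\eta/8)D+\frac{1+C\epsilon}V .$$
Off this event, it exceeds that expression by at most $C(t/V)(1+v/V)$. By Cauchy–Schwarz, the excess contributes at most $C_Lt\,e^{-c_\eta t}/v$ to the expectation.

Finally, $\mathbb ED\ge\mathbb E[1/V]\ge1/v$. For small $\epsilon$ and large $d$, we conclude that
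$$\mathbb E\big[R(\theta_\lambda)-R(\theta_0)\big]\le-\frac{2\lambda}v\Big(\frac\eta8-C\epsilon-C_Lt\,e^{-c_\eta t}\Big)\le-\frac{\eta\lambda}{8v}.$$
Restoring $\sigma$ proves Theorem 2, with $c_0=\epsilon$. ∎
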